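# LINEAR LEARNING RULES AND THE LEAST FLUCTUATIONS AROUND COMPETITIVE EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marsili and Zhang found that, when $n$ players follow their utility gradients under random shocks, the variance of their strategies around a competitive Nash equilibrium grows as $n$. We determine how much of it memory can remove. We use the linearized dynamics in discrete time, and each player's move may be any linear function of his own past marginal utilities. For time independent rules, which may differ between players, the least variance under individual shocks of strength $D$ is asymptotic to $(3\sqrt3/\pi)D\log n$. A common shock of any fixed positive strength raises it to $(4/\pi^2)D\log^2n/\log\log n$. Both laws follow from a sharp trade-off between inequality among players and volatility of the aggregate. For identical players we find the optimal rule exactly. We also find the optimal order of growth for unknown adjustment rates and for time dependent linear rules.

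## 1. Introduction

In a competitive market a single firm hardly moves the price. If by accident it produces too much, it gets almost no signal of its mistake, and the mistake lasts a long time. Marsili and Zhang [1] turned this observation into a quantitative theory. Their players follow a Langevin equation, with marginal utility as the force and deviations from rationality as the thermal noise. At a competitive Nash equilibrium (NE) the variance of the strategies is proportional to the number $n$ of players, so competition generates inequality.

These players have no memory. It is natural to ask whether the factor $n$ belongs to the game or to this way of playing it. We shall keep the game, the shocks and the information of ref. [1], and optimize over all linear ways of using the information. Each player moves once per unit time. He sees his own marginal utility, but not the shock which displaces his strategy.

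Let $D>0$ and $D_0\ge0$ be the fixed strengths of the individual and common shocks. The mean variance $\sigma$ of the strategies is the sum of their dispersion $V$ around their average and of the variance of this average. We measure the latter by its ratio $\Lambda\ge1$ to its least possible value. For the linearized dynamics, defined in Section 3, we shall prove the following. Rules are time independent except in the last item.

1. If all players use the same rule, the minimization of $\sigma$ is a convex problem which can be solved exactly for each $n$.

2. The value $\Lambda=1$ forces gradient play, with $V$ of order $n$. If instead $\Lambda\le\Lambda_*$ for a fixed $\Lambda_*>1$, the least dispersion over all choices of individual rules is
$$V_{\min}\sim\frac{8D}{\pi^2}\,\frac{\log^2n}{\log\Lambda_*}.$$

3. Over all choices of individual rules,
$$\sigma_{\min}\sim\frac{3\sqrt3}{\pi}\,D\log n\quad(D_0=0),\qquad \sigma_{\min}\sim\frac{4D}{\pi^2}\,\frac{\log^2n}{\log\log n}\quad(D_0>0).$$
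A common rule achieves the bounds in items 2 and 3, so division of labour gains nothing at leading order.

4. If players apply a common rule at unknown rates in a fixed interval $[1,\rho]$, $\rho>1$, the least worst-case variance is of order $\log^2n$. If a common rule must stay stable however much any players slow down, its least variance at full speed is of order $\sqrt n$.

5. With time dependent linear rules the least variance is bounded for $D_0=0$, and of order $\log n/\log\log n$ for $D_0>0$.

Sections 2 and 3 give the background and the model. Section 4 derives the two relations on which the proofs rest. Section 5 proves items 1–3, and Sections 6 and 7 prove items 4 and 5.

## 2. Competition and learning

### 2.1. Competitive equilibria and the Cournot game

The games of ref. [1] have utilities $u_i=-B(x_i,\bar x)$, where a bar denotes the average over the $n\ge2$ players. Measuring strategies from a symmetric NE, the marginal utility is, to first order,
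$$p_i=\frac{\partial u_i}{\partial x_i}=-(g\,x_i+h\,\bar x).\tag{1}$$
We take $g,h>0$ and set
$$m=h/g,\qquad\kappa=m+1,\qquad L=\log\kappa .$$
At a competitive NE, $g$ is of order $1/n$ while $h$ is of order one. For all asymptotic statements we accordingly assume
$$c_1n\le m\le c_2n\tag{2}$$
with fixed $c_1,c_2>0$. In particular $L\sim\log n$.

The basic example is the Cournot game, $u_i=x_i(1-\bar x)$ before the shift of origin. Here eq. (1) is exact, with $g=1/n$ and $h=1$. Fluctuations lower the mean payoff by exactly the variance of $\bar x$, so $\Lambda$ measures a loss of efficiency.

### 2.2. Dynamics with memory

Theocharis [2] observed that Cournot adjustment in discrete time overshoots when there are many firms. Gradient play with memory was studied by Shamma and Arslan [3] and by Toonsi and Shamma [4], who ask which equilibria it can stabilize.

In optimization, Polyak's momentum method [5] shortens the relaxation time from $\kappa$ to $\sqrt\kappa$. When the curvatures fill an interval, more memory does not help [6, 7], which is an instance of Tannenbaum's gain margin theory [8]. The sensitivity of accelerated methods to noise is analysed in refs. [9, 10]. Our $\sqrt n$ statement adapts these known arguments and is included for comparison. Limits of dynamic feedback on lattices are derived in ref. [11].

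Eq. (1) has only two curvatures, $g$ and $g+h$. For such clustered spectra Oymak [12] obtains a convergence time of order $\log\kappa$, without noise, by an occasional step of size about $1/g$. In our setting that step multiplies the fluctuation of $\bar x$ by about $m$, and the variance right after it is again at least of order $n$.

We borrow three tools. The first is the reduction of the simultaneous stabilization of two systems to the choice of a zero-free analytic function [13]. The second is Richter and Sundberg's formula for the local Dirichlet integral [14]. The third is Jensen's inequality, used as in Bode's sensitivity integral [15]. We know of no earlier derivation of the exact optimum, of the trade-off, or of the logarithmic variance laws.

## 3. The model

Player $i$ is described by a real kernel $k_i(1),k_i(2),\dots$ Starting from $x_i(t)=0$ for $t<0$, he evolves according to
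$$x_i(t)=x_i(t-1)+\sum_{s\ge1}k_i(s)\,p_i(t-s)+\eta_i(t),\tag{3}$$
with $p_i$ given by eq. (1). The shocks have mean zero and
$$\langle\eta_i(t)\eta_j(t')\rangle=2(D\delta_{ij}+D_0)\delta_{tt'} .$$
Thus $\bar\eta$ has variance $2T$, where $T=D/n+D_0$. The kernels may depend on $n,g,h,D,D_0$, and we assume nothing about their size or decay. We define
$$V=\lim_{t\to\infty}\frac1n\sum_i\langle(x_i-\bar x)^2\rangle,\qquad 2T\Lambda=\lim_{t\to\infty}\langle\bar x^2\rangle,\qquad\sigma=V+2T\Lambda .\tag{4}$$
The variances are nondecreasing in $t$, so the limits exist, though they may be infinite.

Gradient play is the case $k_i(s)=\Gamma\delta_{s1}$. It is the Langevin dynamics of ref. [1] with the force updated once per unit time. Some reaction time is needed for our question to make sense, since otherwise $\Gamma\to\infty$ removes all fluctuations. Stability of $\bar x$ requires $0<\Gamma g\kappa<2$, and so
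$$V=\frac{2D(1-1/n)}{\Gamma g(2-\Gamma g)}>\frac D2\Big(1-\frac1n\Big)\kappa .$$
No choice of the common rate escapes the linear law.

Below, constants in $O(\cdot)$, and those written $c$ or $C$, may depend on $c_1,c_2,D,D_0$ and on other parameters declared fixed, but not on $n$.

## 4. Response to shocks

Let $z$ be the delay by one step. For a power series $f=\sum f_tz^t$ put $\|f\|^2=\sum|f_t|^2$. The series of finite norm form the Hardy space $H^2$ of the unit disc [16]. We write $\oint$ for the average over $z=e^{i\theta}$, $|\theta|\le\pi$, and set
$$d(\theta)=|1-e^{i\theta}|^2=4\sin^2(\theta/2).$$
For nonzero $f\in H^2$ we use the standard facts that $\|f\|^2=\oint|f|^2$, that $|f(r)|^2\le\|f\|^2/(1-r^2)$, and that $\log|f|$ is integrable on the circle. We also use Jensen's inequality: $\log|f(r)|$ is at most the Poisson average of $\log|f|$ at $r$.

### 4.1. An identity for arbitrary rules

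With $K_i(z)=g\sum_sk_i(s)z^s$, eq. (3) becomes $(1-z)x_i=-K_i(x_i+m\bar x)+\eta_i$. Introduce the formal power series
$$A_i=(1-z+K_i)^{-1},\qquad R_i=A_iK_i=1-A_i(1-z),$$
$$W=(1+m\bar R)^{-1},\qquad Y_i=R_iW .$$
Note that $W(0)=1$ and $W=1-m\bar Y$. Averaging the equation $x_i=A_i\eta_i-mR_i\bar x$ gives
$$\bar x=\frac1nW\sum_jA_j\eta_j,\qquad x_i=\sum_jM_{ij}\eta_j,\qquad M_{ij}=\Big(\delta_{ij}-\frac mnY_i\Big)A_j .\tag{5}$$
Let $G_i=\sum_jM_{ij}$ be the response of player $i$ to a common shock, and let $G$ be the average of the $G_i$. Using $R_i=Y_i(1+m\bar R)$ we find
$$G_i(1-z)=1-\kappa Y_i,\qquad\kappa W=1+mG(1-z).\tag{6}$$
The response of the differences between players is summarized by
$$F=\frac{\operatorname{tr}M-G}{n-1},\qquad Q=1-\frac m\kappa(1-z)F .\tag{7}$$

From eq. (5),
$$(1-z)\operatorname{tr}M=n-m\bar Y-n\bar Y/W+m\overline{Y^2}/W .$$
Subtract $(1-z)G=1-\kappa\bar Y$, and use $\bar Y=(\bar Y-m\bar Y^2)/W$. This gives
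$$(1-z)F=1-\frac{\bar Y}W+\frac m{n-1}\,\frac{\overline{Y^2}-\bar Y^2}{W}.$$
Since $Y_i-\bar Y=-(1-z)(G_i-G)/\kappa$, we obtain
$$\kappa\,W\,Q=E,\qquad E=1-\frac{m^2(1-z)^2}{\kappa^2\,n(n-1)}\sum_i(G_i-G)^2 .\tag{8}$$
The factor $W$ describes the aggregate and the factor $Q$ the dispersion. All differences between the rules are collected in $E$.

We now bound these functions by variances. The limiting variance of $\sum_jf_j\eta_j$ is
$$2D\sum_j\|f_j\|^2+2D_0\Big\|\sum_jf_j\Big\|^2\ \ge\ 2T\Big\|\sum_jf_j\Big\|^2 .$$
Hence $\Lambda\ge\|G\|^2$ and $V\ge(2T/n)\sum_i\|G_i-G\|^2$.

Let $P$ be the orthogonal projection on constant vectors, and $M_t$ the coefficient of $z^t$ in $M$. In terms of the Hilbert–Schmidt norm, $V\ge(2D/n)\sum_t|(I-P)M_t|_{\rm HS}^2$. Also $(n-1)F_t=\operatorname{tr}(I-P)M_t$, so the Cauchy–Schwarz inequality gives $V\ge2D(1-1/n)\|F\|^2$. Thus, whenever $\sigma$ is finite,
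$$\Lambda\ge\|G\|^2,\qquad V\ge a\Big\|\frac{1-Q}{1-z}\Big\|^2,\qquad\oint|E|\le1+\frac{4V}D,\tag{9}$$
where $a=2D(1-1/n)\kappa^2/m^2$. The last bound uses $T\ge D/n$.

If all players have the same kernel $K$, then $M=F(I-P)+GP$, with $F=1/(1-z+K)$ and $G=1/(1-z+\kappa K)$. In that case $E=1$, the first two relations in (9) are equalities, and
$$K=\frac{(1-z)(Q-1/\kappa)}{1-Q}.\tag{10}$$

### 4.2. Eliminating the phase

Let $\phi(w)=e^w-1-w\ge0$. If $(1-f)/(1-z)\in H^2$, then
$$\Big\|\frac{1-f}{1-z}\Big\|^2\ \ge\ \oint\frac{\phi(\log|f|^2)}{d}.\tag{11}$$
Equality holds if $f=e^\ell$ is bounded, with $\ell\in H^2$ analytic at $z=1$ and $\ell(1)=0$. Both statements follow from ref. [14]. We include a short proof.

For $0<r<1$ we have
$$|1-f(r)|\le\sqrt{1-r}\ \Big\|\frac{1-f}{1-z}\Big\|,\tag{12}$$
so $f(r)\to1$ as $r\to1$. Let $\mathcal P_r$ be the average with the Poisson weight $(1-r^2)/|z-r|^2$. Since $\mathcal P_rf=f(r)$, Jensen's inequality gives, for $r$ near $1$,
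$$\mathcal P_r|1-f|^2\ \ge\ \mathcal P_r|f|^2-|f(r)|^2\ \ge\ |f(r)|^2\,\mathcal P_r\,\phi\big(\log|f/f(r)|^2\big).$$
Divide by $1-r^2$. Because $|z-r|^2=(1-r)^2+rd$, the left side is then at most $1/r$ times the left side of (11). Fatou's lemma, as $r\to1$, proves (11).

For the case of equality, note that on the circle
$$\frac{\phi(\log|f|^2)-|1-f|^2}{d}=-2\operatorname{Re}\frac{z\,(f-1-\ell)}{(1-z)^2}.$$
The function $f-1-\ell$ vanishes to second order at $z=1$. The last fraction therefore lies in $H^2$. It vanishes at the origin, so its average is zero.

### 4.3. A family of rules

Let $w(\theta)$ be real, even and bounded, and real analytic near $\theta=0$, with $w(0)=0$ and $\oint w=2L$. Define
$$Q(z)=\exp\Big[-\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,w(\theta)\,\mathrm d\theta\Big].\tag{13}$$
Then $Q$ has real coefficients, $Q(0)=1/\kappa$, and $|Q|^2=e^{-w}$ on the circle. So eq. (10) defines a real kernel with $K(0)=0$. Both $Q$ and $1/Q=1+m(1-z)G$ satisfy the conditions for equality in (11). When all players use this kernel,
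$$V=a\oint\frac{\phi(-w)}d,\qquad\Lambda=\frac1{m^2}\oint\frac{\phi(w)}d .\tag{14}$$

## 5. The least fluctuations

### 5.1. Identical players

Let $b=2T/m^2$ and $\Phi(w)=a\phi(-w)+b\phi(w)$. For $\nu>0$ define $v(\theta)\ge0$ by
$$\Phi'(v)=a(1-e^{-v})+b(e^v-1)=\nu\,d(\theta),\tag{15}$$
which is a quadratic equation for $e^v$. The average $\oint v$ increases continuously from $0$ to $\infty$ with $\nu$. We fix $\nu$ by the condition $\oint v=2L$.

**Result 1.** *For every $n\ge2$ and $m>0$, the least value of $\sigma$ over kernels common to all players is $\oint\Phi(v)/d$. It is attained by eqs. (10) and (13) with $w=v$. This kernel decays exponentially.*

The function $v$ is even and real analytic, and $v(0)=0$. By eq. (14) the stated value is attained.

Take any common kernel with finite $\sigma$, and put $w=-\log|Q|^2$. Both $Q$ and $1/Q=\kappa W$ lie in $H^2$, and $Q(0)=1/\kappa$. Jensen's inequality, applied to each of them, gives $\oint w=2L$. Applying (11) to each of them, and then using the convexity of $\Phi$, we find
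$$\sigma\ \ge\ \oint\frac{\Phi(w)}d\ \ge\ \oint\frac{\Phi(v)}d+\nu\oint(w-v)=\oint\frac{\Phi(v)}d .$$

Finally, the optimal $Q$ is analytic on the closed disc, where $|Q|<1$ except at $z=1$. At that point $Q'(1)=\oint v/d>0$. Hence the kernel (10) is analytic on the closed disc, and its coefficients decay exponentially. ∎

### 5.2. The general case

Now each player may have his own kernel. Let $V_{\min}(\Lambda_*)$ be the infimum of $V$ over all choices of the $n$ kernels for which $\Lambda\le\Lambda_*$.

**Result 2.** *Assume (2) and fix $\Lambda_0>1$. Uniformly for $\Lambda_0\le\Lambda_*\le\kappa^2$, as $n\to\infty$,*
$$V_{\min}(\Lambda_*)=\Big[1+O\Big(\frac{\log L}L\Big)\Big]\,\frac D\pi\,\log(\kappa^2\Lambda_*)\,\cot\Big(\frac\pi2\,\frac{\log\Lambda_*}{\log(\kappa^2\Lambda_*)}\Big).\tag{16}$$
*A kernel common to all players achieves this accuracy.*

For the proof put
$$H=\log(\kappa^2\Lambda_*),\qquad\omega=\frac{\pi\log\Lambda_*}H,\qquad J=\oint\frac{\mathbf 1_{|\theta|>\omega}}d=\frac1{2\pi}\cot\frac\omega2 .$$
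Then $2L\le H\le4L$ and $c/L\le\omega\le\pi/2$. Since $a=2D(1+O(1/n))$, we have to show that $V_{\min}/a=J\,[H+O(\log L)]$.

*Construction.* For a cutoff $\omega'$, let
$$w=\log(m^2\Lambda_*\,d)\quad\text{for }|\theta|>\omega',\qquad w=0\quad\text{otherwise}.$$
The function $\log d$ increases with $|\theta|$ and has mean zero, so its integral over $|\theta|>\omega'$ is nonnegative. Hence $\oint w\ge2L$ when $\omega'$ equals
$$\omega_1=\pi\Big[1-\frac{2L}{\log(m^2\Lambda_*)}\Big]=\omega\,[1+O(1/n)] .$$
For $\omega'=\pi$ we have $\oint w=0$. We can therefore choose $\omega'\ge\omega_1$ with $\oint w=2L$.

For large $n$ we have $0\le w\le H+\log4$. On the support of $w$, use $\phi(w)\le e^w$ and $\phi(-w)\le w$ in eq. (14). This gives $\Lambda\le\Lambda_*$ and
$$V/a\le(H+\log4)\,J\,[1+O(1/n)] .$$

*Lower bound.* Take any kernels with $\Lambda\le\Lambda_*$. Since $JH=O(L^2)$, we may assume $V\le DL^3$. Introduce the truncated weight
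$$q=\min(1/d,\ q_0),\qquad q_0=1/d(\omega)=O(L^2).$$
Its mass is
$$S=\oint q=\frac{\omega q_0}\pi+J=\Big(\frac\omega{\sin\omega}+1\Big)J,$$
so $1/4\le S\le3J$. We have $q\le1/d$, $\phi\ge0$ and $\phi(y)\ge-y-1$. Therefore eqs. (9) and (11) give
$$V/a\ \ge\ -\oint q\log|Q|^2-S .\tag{17}$$

Let $r=m/\kappa$, $\tilde W=W/(1-rz)$ and $\tilde E=E/(1-rz)$. The identity (8) reads
$$-\log|Q|^2=2L+\log|\tilde W|^2-\log|\tilde E|^2 .\tag{18}$$
We estimate the last two terms by the concavity of the logarithm. For a weight $0\le\chi\le q_0$ of mass $X>0$ and a function $y\ge0$, it gives
$$\oint\chi\log y\ \le\ X\log\Big(\frac{q_0}X\oint y\Big).\tag{19}$$

By eq. (6), $W=1/\kappa+r(1-z)G$. Since $|1-rz|^2\ge rd$ on the circle,
$$\|\tilde W\|\le\kappa^{-1/2}+\|G\|,\qquad\text{so}\qquad\log\|\tilde W\|^2\le\log\Lambda_*+2\kappa^{-1/2}.$$
Also $\tilde W(0)=1$, so $\oint\log|\tilde W|^2\ge0$. Apply (19) with $\chi=q_0-q$, and use $(q_0-S)\log\frac{q_0}{q_0-S}\le S$. We get
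$$\oint q\log|\tilde W|^2\ \ge\ -\oint(q_0-q)\log|\tilde W|^2\ \ge\ -(q_0-S)\log\Lambda_*-S-2q_0\kappa^{-1/2}.\tag{20}$$

For the remaining term, Hölder's inequality and eq. (9) give
$$\oint|\tilde E|^{1/3}\le\Big(\oint|E|\Big)^{1/3}\Big(\oint(rd)^{-1/4}\Big)^{2/3}=O(L).$$
Then (19), with $\chi=q$ and $y=|\tilde E|^{1/3}$, yields
$$\oint q\log|\tilde E|^2\le CJ\log L .\tag{21}$$
This is why differences between the rules do not matter at leading order.

Combining eqs. (17), (18), (20) and (21),
$$V/a\ \ge\ SH-q_0\log\Lambda_*-CJ\log L=JH-CJ\log L .$$
The last step uses $\omega H/\pi=\log\Lambda_*$. ∎

### 5.3. Discussion and applications

When $\Lambda_*\ge\Lambda_0$ and $\log\Lambda_*=o(L)$, eq. (16) becomes
$$V_{\min}\sim\frac{8D}{\pi^2}\,\frac{\log^2n}{\log\Lambda_*}.\tag{22}$$
The end point $\Lambda=1$ is quite different. By eq. (5) and $D>0$, it requires $WA_j=1$ for every $j$. Then all kernels coincide and $G=1$, so $K=z/\kappa$. This is gradient play with $\Gamma=1/(g+h)$, for which $V\sim D\kappa$.

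In the Cournot game, therefore, inequality of order $n$ is the price of making the payoff loss exactly minimal. A loss larger by one percent already allows an inequality of order $\log^2n$.

**Result 3.** *Assume (2). The infimum of $\sigma$ over all choices of the $n$ kernels is asymptotic to $(3\sqrt3/\pi)D\log n$ if $D_0=0$, and to $(4D/\pi^2)\log^2n/\log\log n$ for every fixed $D_0>0$. A common kernel achieves both.*

Let $D_0=0$. The choice $\Lambda_*=n$ gives $2T\Lambda\le2D$, $H\sim3L$ and $\omega\to\pi/3$. Eq. (16) then gives the upper bound. Conversely, $\sigma\le2DL^2$ implies $\Lambda\le nL^2$, and eq. (16) has the same leading term at $\Lambda_*=nL^2$.

Let $D_0>0$. The choice $\Lambda_*=(L/\log L)^2$ gives $2T\Lambda=o(L^2/\log L)$, and eq. (22) gives the upper bound. Conversely, $\sigma\le2D_0L^2$ implies $\Lambda\le L^2$, and eq. (22) has the same leading term at $\Lambda_*=L^2$. ∎

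The common shock changes the law of growth, but its strength does not enter the coefficient.

## 6. Players with unknown rates

In ref. [1] each player has his own rate $\Gamma_i$. We now show that the gain from memory does not need these rates to be finely tuned. Let $K_i=\Gamma_iK$, and write $\sigma(K,\Gamma)$ for the resulting variance.

**Result 4.** *Assume (2).*

*a) For fixed $\rho>1$, the quantity $\inf_K\sup_{\Gamma\in[1,\rho]^n}\sigma(K,\Gamma)$ is of order $\log^2n$.*

*b) Among the kernels with $\sigma(K,\Gamma)<\infty$ for all $\Gamma\in(0,1]^n$, the infimum of $\sigma$ at $\Gamma=(1,\dots,1)$ is of order $\sqrt n$.*

Put $F_\lambda=1/(1-z+\lambda K)$, and regard $\Gamma$ as a diagonal matrix. Then
$$M=\Gamma^{1/2}\big[(1-z)I+K\,\Gamma^{1/2}(I+mP)\Gamma^{1/2}\big]^{-1}\Gamma^{-1/2}.$$
By the minimax principle, the ordered eigenvalues $\lambda_k$ of $\Gamma^{1/2}(I+mP)\Gamma^{1/2}$ lie between $\Gamma_{\min}$ and $\Gamma_{\max}$ times the numbers $1,\dots,1,\kappa$. Diagonalizing this symmetric matrix gives
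$$\sigma(K,\Gamma)\le2(D+D_0)\,\frac{\Gamma_{\max}}{\Gamma_{\min}}\,\max_k\|F_{\lambda_k}\|^2 .\tag{23}$$
Conversely, finite variance at equal rates $\Gamma_i=\gamma$ implies $F_\gamma,F_{\gamma\kappa}\in H^2$.

### 6.1. Rates in a bounded range

Here the eigenvalues lie in $\Sigma=[1,\rho]\cup[\kappa,\kappa\rho]$.

*Construction.* Let $\delta=\rho/\kappa\le1/2$ and $L'=\log(1/\delta)$. Define $r$ by $(1-r)/(1+r)=1/(4\rho L')$, and take
$$U=\exp\Big[-L'\,\frac{1-z}{1-rz}\Big],\qquad K=\frac{(1-z)(U-\delta)}{\rho\,(1-U)} .$$
On the closed disc the real part of $(1-z)/(1-rz)$ lies in $[0,2/(1+r)]$. Hence $\delta e^{-1/(4\rho)}\le|U|\le1$. With $\mu=\lambda/\rho$,
$$F_\lambda=\frac{1-U}{(1-z)Z},\qquad Z=1-\mu\delta+(\mu-1)U .$$
If $1\le\lambda\le\rho$, then $|Z|\ge\mu(1-\delta)\ge1/(2\rho)$. If $\lambda=\gamma\kappa$ with $1\le\gamma\le\rho$, then
$$|Z|\ge(\gamma-\delta)e^{-1/(4\rho)}-(\gamma-1)\ge1/4 .$$
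On the circle, $-\log|U|^2=L'(1+r)\,d/|1-rz|^2$. The case of equality in (11), with $\phi(-w)\le w$ for $w\ge0$, gives
$$\Big\|\frac{1-U}{1-z}\Big\|^2\le\frac{L'}{1-r}\le4\rho L'^2 .$$
By eq. (23), $\sigma=O(L^2)$ for all admissible rates.

*Lower bound.* Suppose the supremum is finite, so that $F_\lambda\in H^2$ for all $\lambda\in\Sigma$. Let $Q$ be the function (7) at $\Gamma=(1,\dots,1)$. By eq. (10),
$$(1-z)F_\lambda\,\big[1-\lambda/\kappa+(\lambda-1)Q\big]=1-Q .$$
The bracket cannot vanish in the disc. At a zero we would have $Q=1$, and the bracket would then equal $\lambda m/\kappa\ne0$. So $Q$ omits the values $(\lambda-\kappa)/(\kappa(\lambda-1))$ for $\lambda\in\Sigma\setminus\{1\}$. With $\alpha=1-1/\rho$, these include $[0,\alpha/\kappa]$ and $(-\infty,-1/\alpha]$.

Let $\mathcal G$ be the Green function of the complement of $[0,1]$ with pole at infinity. It is positive and harmonic off $[0,1]$, and equals $\operatorname{arcosh}|2y-1|$ for real $y\notin[0,1]$. Thus
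$$h_1=\mathcal G(\kappa Q/\alpha),\qquad h_2=\mathcal G\big(-1/(\alpha Q)\big)$$
are positive harmonic functions in the disc.

On $[0,1)$ the real function $Q$ goes from $1/\kappa$ to $1$. Choose $0<s<r<1$ with $Q(s)=\kappa^{-1/2}$ and $Q(r)=1/2$. Then $h_1(0)$ and $h_2(r)$ depend only on $\rho$, while $h_1(s)$ and $h_2(s)$ are at least $L/2$. Harnack's inequality gives
$$cL^2\le\frac{h_1(s)}{h_1(0)}\cdot\frac{h_2(s)}{h_2(r)}\le\frac{1+s}{1-s}\cdot\frac{(1+r)(1-s)}{(1-r)(1+s)}\le\frac2{1-r}.$$
By eqs. (9) and (12), $V\ge a/(4(1-r))$, which is at least of order $L^2$. ∎

### 6.2. Arbitrarily slow players

*Construction.* Take Polyak's kernel $K=z/(\kappa(1-\beta z))$ with $\beta=1-\kappa^{-1/2}$. For $s=\lambda/\kappa\in(0,1]$,
$$F_\lambda=\frac{1-\beta z}{1-(1+\beta-s)z+\beta z^2}$$
is a stable second order filter. The standard variance formula for such a filter gives
$$\|F_\lambda\|^2=\frac{(1-\beta^2)/s+2\beta/(1-\beta)}{2+2\beta-s}.$$
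This is finite for $0<\lambda\le\kappa$, and at most $4\sqrt\kappa$ for $1\le\lambda\le\kappa$. Eq. (23) gives both the required stability and the upper bound.

*Lower bound.* Now $F_\lambda\in H^2$ for all $0<\lambda\le\kappa$. The meromorphic function $Z=1+\kappa K/(1-z)$ therefore omits $(-\infty,0]$ in the disc. In particular it has no poles. Its principal square root has positive real part and equals $1$ at the origin. By Harnack's inequality, $0<Z(r)\le4/(1-r)^2$.

At $1-r=2/\sqrt\kappa$ this gives $F_1(r)\ge1/(2(1-r))$. Hence
$$\|F_1\|^2\ge(1-r^2)F_1(r)^2\ge\sqrt\kappa/8 .$$
Since $V=2D(1-1/n)\|F_1\|^2$, the bound follows. ∎

## 7. Time dependent rules

Finally let the players share a clock, so that the kernel in eq. (3) is an arbitrary $k_i(t,s)$. We now define $\sigma=\limsup_t\frac1n\sum_i\langle x_i(t)^2\rangle$. It is always at least $2D$.

**Result 5.** *Assume (2). The infimum of $\sigma$ over all individual time dependent linear rules is bounded in $n$ if $D_0=0$. It is of order $\log n/\log\log n$ for every fixed $D_0>0$.*

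*Construction.* The idea is to amplify a small residual repeatedly through feedback, as in the code of Schalkwijk and Kailath [17]. Each player observes $o_i=-p_i/(g+h)$. Fix $N\ge1$ and $\gamma=(\kappa/m)\kappa^{1/N}$. Every player repeats the following cycle of $2N+1$ steps.

- He sets $y_0$ equal to his current observation.
- For $j=0,\dots,N-1$, he moves by $y_j$, observes the change $\Delta o$, and sets $y_{j+1}=\gamma(y_j-\Delta o)$. At the next step he moves by $-y_j$.
- At the last step he moves by $-y_0-(m/\kappa)y_N$.

The rule is linear and common to all players, so the average and the deviations from it evolve separately. In either component let $x_{\rm in}$ be the value at the start of the cycle, and $\xi_j$ the shock accompanying the move $y_j$.

For the average, $o=x$. Thus $y_0=x_{\rm in}$ and $y_{j+1}=-\gamma\xi_j$.

For a deviation, $o=x/\kappa$. Thus $y_0=x_{\rm in}/\kappa$ and $y_{j+1}=\kappa^{1/N}(y_j-\xi_j/m)$. So $x_{\rm in}$ has coefficient $1$ in $y_N$, and each shock has coefficient at most $\kappa/m$ in absolute value in each $y_j$.

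In both components the last move cancels $x_{\rm in}$ exactly, and during the cycle its coefficient in $x$ is at most $2$. Therefore
$$\sigma\le C\big[DN+T(N+\kappa^{2/N})\big].$$
For $D_0=0$ take $N=2$. For $D_0>0$ take $N=\lceil4L/\log L\rceil$, so that $\kappa^{2/N}\le\sqrt L$.

*Lower bound for $D_0>0$.* Let $\sigma$ be finite and $N=\lceil32\sigma/D\rceil$. We may assume $N\le L$. Choose $N$ consecutive times at which the mean variance is at most $2\sigma$.

The responses within this window to shocks within it are lower triangular $N\times N$ matrices. Let $z$ be the shift matrix, and $K_i$ the strictly lower triangular matrix formed from $gk_i(t,s)$. Eqs. (5) and (6), and the definitions before them, remain valid with the factors in the order written. Summing the variances over the window gives
$$\frac{2D}n\sum_{i,j}|M_{ij}|_{\rm HS}^2+\frac{2D_0}n\sum_i|G_i|_{\rm HS}^2\le2\sigma N\le\frac{DN^2}{16}.\tag{24}$$
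In operator norm, therefore, $|G|=O(N)$ and $|G_i|=O(\sqrt n\,N)$. By eq. (6), $|W|\le CN$, and $(m/n)|Y_i|\le1/2$ for large $n$. Eq. (5) then gives $|A_i|_{\rm HS}\le2|M_{ii}|_{\rm HS}$. Using (24) again,
$$|\bar A|_{\rm HS}^2\le N^2/8\le\tfrac14\,|(1-z)^{-1}|_{\rm HS}^2 .$$
Since $W^{-1}(1-z)^{-1}=\kappa(1-z)^{-1}-m\bar A$, we conclude that $|W^{-1}|\ge\kappa/2$.

On the other hand $W$ is triangular with unit diagonal, so the product of its singular values is $1$. Hence
$$\kappa/2\le|W^{-1}|\le|W|^{N-1}\le(CN)^{N-1} .$$
This forces $N\ge cL/\log L$, and so $\sigma$ is at least of that order. ∎

## 8. Conclusions

We have determined how far linear memory can improve the fluctuation law of ref. [1] at a competitive equilibrium. The least variance $\sigma$ grows as follows, where entries without a coefficient are orders of magnitude.

| Linear rules allowed | $D_0=0$ | $D_0>0$ |
|---|---|---|
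| Gradient play at a common rate | $n$ | $n$ |
| Common kernel, stable under every slowdown | $\sqrt n$ | $\sqrt n$ |
| Common kernel, unknown rates in $[1,\rho]$ | $\log^2n$ | $\log^2n$ |
| Arbitrary individual kernels | $\frac{3\sqrt3}{\pi}D\log n$ | $\frac{4D}{\pi^2}\frac{\log^2n}{\log\log n}$ |
| Time dependent individual kernels | $1$ | $\frac{\log n}{\log\log n}$ |

Most of the inequality found by Marsili and Zhang is thus due to the lack of memory. Part of it is not: with a common shock, no linear use of marginal utilities keeps the variance bounded as the market grows.

The lower bounds depend on the information we have assumed, since a player who saw his own shock could undo it at the next step. They do not cover nonlinear rules. For games whose marginal utilities are not linear, they concern the gaussian approximation around the NE. We have also chosen the rules as a planner would, and we leave open whether players who choose their own kernels would come close to these bounds.

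## References

[1] Marsili, M. and Y.-C. Zhang (1998), *Stochastic dynamics in game theory*, arXiv preprint; see also (1997), Physica A **245**, 181.

[2] Theocharis, R.D. (1960), Rev. Econ. Stud. **27**, 133.

[3] Shamma, J.S. and G. Arslan (2005), IEEE Trans. Automat. Control **50**, 312.

[4] Toonsi, S.A. and J.S. Shamma (2023), arXiv:2304.04282.

[5] Polyak, B.T. (1964), USSR Comput. Math. Math. Phys. **4**(5), 1.

[6] Sarlette, A. (2014), arXiv:1412.0402.

[7] Wu, W., J. Chen, M.R. Jovanović and T.T. Georgiou (2024), arXiv:2409.19882.

[8] Tannenbaum, A. (1980), Int. J. Control **32**, 1.

[9] Mohammadi, H., M. Razaviyayn and M.R. Jovanović (2019), arXiv:1905.11011; (2022), arXiv:2209.11920.

[10] Van Scoy, B. and L. Lessard (2021), arXiv:2109.05059.

[11] Tegling, E., P. Mitra, H. Sandberg and B. Bamieh (2017), arXiv:1710.02880.

[12] Oymak, S. (2021), arXiv:2102.10734.

[13] Vidyasagar, M. and N. Viswanadham (1982), IEEE Trans. Automat. Control **27**, 1085.

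[14] Richter, S. and C. Sundberg (1991), Michigan Math. J. **38**, 355.

[15] Bode, H.W. (1945), *Network Analysis and Feedback Amplifier Design*, Van Nostrand.

[16] Duren, P.L. (1970), *Theory of $H^p$ Spaces*, Academic Press.

[17] Schalkwijk, J.P.M. and T. Kailath (1966), IEEE Trans. Inform. Theory **12**, 172.
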